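\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Contiguous Dynamic Fair Division with Identical Valuations:\\
Short Proofs and a Tight Bound for EF1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $T$ indivisible goods arrives online and forms a line.
After each arrival, the line must be divided fairly into contiguous blocks among $n$ agents who share one valuation and stand in a fixed order.
Every change in the owner of an item costs one adjustment.
For additive valuations and large $T$, Yang (2022) proved that approximate proportionality (PROPa) costs $\Theta(nT)$ adjustments, and that envy-freeness up to one item (EF1) costs $O((R/L)\cdot n^2T)$ if all item values lie in $[L,R]$ with $L>0$.

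We give short, self-contained proofs of these results.
For PROPa, the cut points are given by an explicit formula.
For EF1, one local rule uses at most $(n-1)T$ adjustments for every common monotone valuation, with no assumption on the range of values.
This is optimal up to a constant factor when $T\ge 2n^2$.
\end{abstract}

\section{Introduction}

When goods arrive over time, a division that is fair today may have no fair extension tomorrow.
He et al.~\cite{He} therefore allow old items to be reassigned, and ask how many such \emph{adjustments} it takes to keep the allocation \emph{envy-free up to one item (EF1)} in every round.

Yang~\cite{Yang} adds the requirement that each agent hold a block of consecutive items.
The central result for this model, and the main theorem that we reprove, says that for identical additive valuations the cost of maintaining an additive relaxation of proportionality, called \emph{PROPa}, is $\Theta(nT)$.
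Here $n$ is the number of agents and $T$ is the number of items.
For the stronger notion EF1, Yang obtains $O(T)$ for two agents with a common monotone valuation, and $O((R/L)\cdot n^2T)$ for $n$ agents with a common additive valuation whose item values lie in $[L,R]$, $L>0$.

Both of the upper bounds for $n$ agents start from an offline existence theorem and then control how an extremal solution changes from round to round.
The PROPa proof uses a theorem of Suksompong~\cite{Suk} and follows lexicographically minimal allocations through nested inductions.
The EF1 proof uses the algorithm of Bil\`o et al.~\cite{Bilo}, which repairs a leximin allocation.
It also needs a dynamic program, an exchange argument showing that suitably tie-broken leximin allocations have monotone cut points, and an estimate of the size of the repair.
We show that none of these ingredients is needed.

\subsection{Our Contributions}

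For PROPa, we place the cuts at the multiples of a single quantity that never decreases over time.
Fairness and the bound of $(n-1)T$ adjustments then follow in a few lines (Theorem~\ref{thm:propa}).
A direct count gives the matching lower bound for $T\ge 2n^2$ (Theorem~\ref{thm:lower}).

Our principal contribution is an equally direct treatment of EF1 (Theorem~\ref{thm:ef1}).
Each new item joins the last block, and items are passed leftward, one at a time, toward a poorest agent.
Since no item ever moves right, there are at most $(n-1)T$ adjustments.
To verify EF1, we only look at the last time each agent received an item.
The theorem holds for every common monotone valuation.
It therefore implies all three of Yang's contiguous upper bounds, and it closes the gap that~\cite{Yang} left open for contiguous EF1 with identical valuations.
Table~\ref{tab:results} compares the bounds.

We also record a compact proof of Yang's $O(mT)$ bound for noncontiguous allocations under additive valuations, where each agent has at most $m$ distinct item values (Theorem~\ref{thm:noncontiguous}).
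The gain there is modest, as the proof combines known ideas.
We do not revisit the remaining results of~\cite{Yang}, such as the lower bounds for nonidentical valuations.
None of our proofs relies on an outside result.

\begin{table}[t]
\centering
\caption{Upper bounds on adjustments for contiguous allocations with identical valuations.}
\label{tab:results}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Fairness & Valuation & Yang~\cite{Yang} & This paper\\
\midrule
PROPa & additive & $O(nT)$ & $(n-1)T$\\
EF1 & monotone, $n=2$ & $O(T)$ & $T$\\
EF1 & additive, values in $[L,R]$, $L>0$ & $O((R/L)\cdot n^2T)$ & $(n-1)T$\\
EF1 & monotone & $O(T^2)$ (trivial) & $(n-1)T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Dynamic fair division.}
The idea of bounding adjustments by keeping the cut points monotone is due to Yang~\cite{Yang}, who achieves this for PROPa and for EF1 with two agents.
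Without contiguity, Huang and Teh~\cite{HT} maintain the outcome of a picking sequence by an insertion procedure.
Section~\ref{sec:noncontiguous} uses their procedure, with ties resolved in favor of the item already in place, together with Yang's counting argument.

\paragraph{Fair division of contiguous blocks.}
For identical monotone valuations, the offline existence of contiguous EF1 allocations was shown by Bil\`o et al.~\cite{Bilo} and by Oh et al.~\cite{Oh}.
It also follows from the three-phase algorithm of Misra et al.~\cite{Misra}.
Our elementary move, which passes a boundary item toward a poorest agent, is that of the repair phase in~\cite{Bilo}.
We apply it in one direction only and schedule it differently, so that no leximin allocation is needed to start from.
Considering the last item that an agent received is a standard way to prove EF1, going back to Lipton et al.~\cite{Lipton}.

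Several offline procedures shift cut points for other purposes: max-min partitions~\cite{PS}, blocks with nearly equal sums~\cite{BG,Suk}, pairwise maximin shares~\cite{HI}, and equitable division of a cake~\cite{SS}.
The last of these moves all knives rightward and can be seen as a continuous relative of our EF1 rule.
Cutting at equally spaced prefix sums, as we do for PROPa, is a familiar device in load balancing.

\section{Preliminaries}

The agents are $1,\dots,n$.
Item $g_t$ arrives in round $t\in\{1,\dots,T\}$, and we write $M_t=\{g_1,\dots,g_t\}$ and $M_0=\emptyset$.
Agent $a$ has a nonnegative valuation $v_a$ on sets of items.
Valuations are always \emph{monotone}, meaning that $S\subseteq S'$ implies $v_a(S)\le v_a(S')$.
They are \emph{additive} if $v_a(S)=\sum_{g\in S}v_a(g)$, and \emph{identical} if they all equal one function $v$.
We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ by $S+g$ and $S-g$.

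In round $t$, an algorithm sees only the values of subsets of $M_t$.
It outputs an \emph{allocation} $A^t=(A^t_1,\dots,A^t_n)$, which is a partition of $M_t$ into possibly empty bundles.
An \emph{adjustment} is a pair $(g,t)$ such that $g\in M_{t-1}$ has different owners in $A^{t-1}$ and $A^t$.
An algorithm has a fairness property if all of its outputs do.

\begin{definition}[EF1]
An allocation $A$ is \emph{EF1} if for all agents $a,b$ with $A_b\ne\emptyset$, some $g\in A_b$ satisfies $v_a(A_b-g)\le v_a(A_a)$.
\end{definition}

\begin{definition}[PROPa]
Let $v$ be a common additive valuation, and put $w_t=\max_{g\in M_t}v(g)$.
An allocation $A$ of $M_t$ is \emph{PROPa} if every agent $a$ has
\[
v(A_a)\ge \frac{v(M_t)}{n}-\frac{n-1}{n}\,w_t .
\]
\end{definition}

The two notions are related as follows, as observed in~\cite{Yang}.

\begin{proposition}\label{prop:implies}
For identical additive valuations, every EF1 allocation of $M_t$ is PROPa.
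\end{proposition}

\begin{proof}
EF1 gives $v(A_b)\le v(A_a)+w_t$ for all $b\neq a$.
Hence $v(M_t)\le n\,v(A_a)+(n-1)w_t$.
\end{proof}

\section{Noncontiguous Setting}\label{sec:noncontiguous}

In this section, which is independent of the rest, valuations are additive but need not be identical.
Each agent assigns at most $m$ distinct values to single items.

We store the items in slots $1,2,\dots$, which belong to the agents cyclically in the order $1,\dots,n$.
Let $x_r$ be the item in slot $r$, and let $u_r$ be the valuation of the slot's owner.
In round $t$, set $x_t=g_t$.
Then, while some $r<t$ satisfies $u_r(x_t)>u_r(x_r)$, swap $x_t$ and $x_r$ for the smallest such $r$.

\begin{theorem}\label{thm:noncontiguous}
For additive valuations, this algorithm is EF1 and makes at most $(m-1)T$ adjustments.
\end{theorem}

\begin{proof}
After round $r$, each swap involving slot $r$ strictly increases $u_r(x_r)$, so there are at most $(m-1)T$ swaps in all.
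An old item changes owner only if a swap evicts it from a slot $r<t$, which bounds the adjustments.

During round $t$ we maintain $u_r(x_r)\ge u_r(x_s)$ for all $r<s<t$.
A swap preserves this, because the chosen slot improves and no earlier slot prefers the incoming item.
When the round ends, the inequality holds for $s=t$ too.
Now fix agents $a,b$, and match each slot $s>n$ of $b$ with the slot of $a$ among $s-n,\dots,s-1$.
This matching is injective and covers all slots of $b$ but the first.
Summing the corresponding inequalities gives EF1.
\end{proof}

\section{Contiguous Setting with Identical Valuations}

From now on, all agents share a valuation $v$, and the items lie on a line in order of arrival.
As in~\cite{Yang}, the bundles $A_1,\dots,A_n$ must be consecutive, possibly empty, blocks in this order from left to right.

\subsection{Upper Bound for PROPa}

In round $t$, put $p_0=0$ and
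\begin{equation}\label{eq:cuts}
c_t=\frac{v(M_t)+w_t}{n},\qquad
p_j=\max\{p\in\{0,\dots,t\} : v(M_p)\le j\,c_t\}\quad(1\le j\le n).
\end{equation}
Then $p_0\le p_1\le\dots\le p_n=t$, and we give agent $j$ the block $M_{p_j}\setminus M_{p_{j-1}}$.

\begin{theorem}\label{thm:propa}
For identical additive valuations, rule~\eqref{eq:cuts} is PROPa and makes at most $(n-1)T$ adjustments.
\end{theorem}

\begin{proof}
For $1\le j\le n$ we have $v(M_{p_j})\ge jc_t-w_t$.
This follows from the maximality of $p_j$ if $p_j<t$, and from $v(M_t)=nc_t-w_t$ if $p_j=t$.
Since $v(M_{p_{j-1}})\le (j-1)c_t$, block $j$ is worth at least $c_t-w_t$, which is exactly the PROPa threshold.

As $c_t$ is nondecreasing in $t$, so is each $p_j$.
Hence the index of an item's owner never increases, and it changes at most $n-1$ times.
\end{proof}

\subsection{Upper Bounds for EF1}

For a block $S$, let $S^-$ be $S$ without its first item, with $\emptyset^-=\emptyset$.
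Given the current allocation $A$, let
\[
\lambda=\min_k v(A_k),\qquad i=\min\{k: v(A_k)=\lambda\},
\]
so that $i$ is the leftmost poorest agent.
We call agent $j$ a \emph{donor} if
\[
j>i\quad\text{and}\quad v(A_j^-)>\lambda .
\]
A donor has a left neighbor, and her block is nonempty because $v(\emptyset)\le\lambda$.
In Algorithm~\ref{alg:ef1}, the values of $\lambda$ and $i$ and the set of donors are updated whenever $A$ changes.

\begin{algorithm}[ht]
\caption{Leftmost Donor Algorithm}\label{alg:ef1}
\begin{algorithmic}[1]
\State $A\gets(\emptyset,\dots,\emptyset)$
\For{$t=1,\dots,T$}
  \State append $g_t$ to $A_n$\label{line:append}
  \While{there is a donor}
    \State move the first item of the leftmost donor $j$ to the end of $A_{j-1}$\label{line:pass}
  \EndWhile
  \State output $A^t\gets A$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ef1}
For any number of agents with identical monotone valuations, Algorithm~\ref{alg:ef1} outputs contiguous EF1 allocations and makes at most $(n-1)T$ adjustments.
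\end{theorem}

\begin{proof}
Call an execution of Line~\ref{line:append} or Line~\ref{line:pass} a \emph{step}.
Steps preserve contiguity.
Each item starts with agent $n$ and only moves left, so Line~\ref{line:pass} is executed at most $(n-1)T$ times.
This proves termination and the bound on adjustments.
For EF1, we use two observations.
\begin{itemize}
\item[(a)] \emph{$\lambda$ never decreases.}
Only a donor ever loses an item, and what she keeps is worth more than $\lambda$.
\item[(b)] \emph{Just before agent $k$ receives an item, $i\le k$ and none of the agents $1,\dots,k$ is a donor.}
In Line~\ref{line:pass}, the leftmost donor is $k+1$.
In Line~\ref{line:append}, $k=n$ and there is no donor.
\end{itemize}

Fix a round $t$ and an agent $k$ whose block $S=A_k^t$ is nonempty.
Consider the last step, up to the end of round $t$, in which $k$ received an item, and call that item $g$.
Let $B$, $\lambda_0$ and $i_0$ be the values of $A_k$, $\lambda$ and $i$ just before that step.
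Afterwards $k$ has only given away first items, so $S$ is a suffix of $B+g$ and contains $g$.
By (a), every block of $A^t$ is worth at least $\lambda_0$.
It therefore suffices to show that $v(S-g)\le\lambda_0$ or $v(S^-)\le\lambda_0$.
Since $i_0\le k$ by (b), there are three cases.

\smallskip\noindent
\emph{Case 1: $i_0=k$.}
Then $v(S-g)\le v(B)=\lambda_0$.

\smallskip\noindent
\emph{Case 2: $i_0<k$ and $S\ne B+g$.}
Then $S-g\subseteq B^-$.
By (b), agent $k$ was not a donor before the step, so $v(S-g)\le v(B^-)\le\lambda_0$.

\smallskip\noindent
\emph{Case 3: $i_0<k$ and $S=B+g$.}
The step did not change $A_1,\dots,A_{k-1}$, and these blocks include $A_{i_0}$.
So immediately after it, we still have $\lambda=\lambda_0$ and $i=i_0$ by (a), and there is still no donor to the left of $k$ by (b).
If $k$ were now a donor, she would give away an item in the next step, within the same round, contradicting $S=B+g$.
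Hence $v(S^-)\le\lambda_0$.
\end{proof}

The item removed in the proof is always at an end of its block, so the outputs also satisfy the stronger version of EF1 used in~\cite{Bilo}.
There are at most $nT$ steps, and each changes at most two blocks.
The whole run thus takes $O(nT)$ value queries and $O(n^2T)$ further operations.

Theorem~\ref{thm:ef1} improves the bound $O((R/L)\cdot n^2T)$ by changing the algorithm.
The next observation recovers that bound for Yang's own algorithm, and indeed for every EF1 algorithm, without using any property of leximin allocations.

\begin{proposition}\label{prop:range}
Let $v$ be additive with all item values in $[L,R]$, where $L>0$.
Then every contiguous EF1 algorithm makes at most $(R/L)\cdot n^2$ adjustments per round.
\end{proposition}

\begin{proof}
By EF1, the value of each block of $A^t$ is within $R$ of the average $v(M_t)/n$.
So for $j<n$, the value of the prefix $U_j^t=A_1^t\cup\dots\cup A_j^t$ is within $jR$ of $j\,v(M_t)/n$.
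The latter quantity changes by at most $R$ per round.
Hence the nested sets $U_j^{t-1}$ and $U_j^t$ differ by at most $(2j+1)R$ in value, and so by at most $(2j+1)R/L$ items.
Every item that changes owner lies in one of these differences, and $\sum_{j=1}^{n-1}(2j+1)<n^2$.
\end{proof}

\subsection{Lower Bound}

We use the same instance as Yang and compare only those rounds in which the allocation is forced.%
\footnote{The bound in~\cite{Yang} is asymptotic in $T$. The estimate derived there is positive only when $T>2n^2$, so our hypothesis on $T$ loses nothing.}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $T\ge 2n^2$, and let $v(S)=|S|$.
Every contiguous PROPa algorithm makes at least $(n-1)T/5$ adjustments on this instance.
\end{theorem}

\begin{proof}
In round $kn$, PROPa requires more than $k-1$ items in each block, so every block has exactly $k$ items.
Let $k\ge n$ and $1\le j<n$.
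The $j$ items $g_{jk+1},\dots,g_{jk+j}$ belong to agent $j+1$ in round $kn$ and to agent $j$ in round $(k+1)n$.
Thus at least $n(n-1)/2$ adjustments occur between these two rounds.

Put $q=\lfloor T/n\rfloor\ge 2n\ge4$.
The count above applies to $k=n,\dots,q-1$, and the number of these values is $q-n\ge q/2\ge 2T/(5n)$.
Multiplying gives the claim.
\end{proof}

Together with Proposition~\ref{prop:implies} and Theorems~\ref{thm:propa} and~\ref{thm:ef1}, this determines the cost of both fairness notions.

\begin{corollary}
Let $n\ge2$ and $T\ge2n^2$.
For contiguous allocations with identical valuations and a fixed order of agents, the optimal worst-case number of adjustments is $\Theta(nT)$.
This holds for PROPa with additive valuations, and for EF1 with either additive or monotone valuations.
\end{corollary}

\section{Conclusion and Future Work}

When the agents share a monotone valuation, a contiguous EF1 allocation can be maintained by moving the cuts in one direction only, and no offline existence theorem is needed to prove it.
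We mention two further questions.
\begin{itemize}
\item Algorithm~\ref{alg:ef1} makes at most $n-1$ adjustments per round on average, but a single round can be expensive.
Beyond the setting of Proposition~\ref{prop:range}, which valuations admit a good bound for every round?
\item Our analysis uses the fact that items arrive at the right end of the line.
How many adjustments are needed if they may arrive at either end?
\end{itemize}

\end{document}
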